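# Monotone rescaling of strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the operator of a variational inequality by a positive function changes none of its solutions. We determine when an operator that is strongly pseudomonotone (with modulus $\gamma$) and $L$-Lipschitz on a whole Hilbert space can be made monotone in this way. This is possible exactly when an explicit inequality holds along finite cycles, and the multiplier can then be chosen continuous away from the zero of the operator. It is possible for gradients and whenever $L\le\sqrt2\,\gamma$, but typically it is not. In every dimension at least two, and with no bound imposed on $L/\gamma$, the operators without a monotone multiple form an open and dense subset of the class for uniform convergence. An explicit planar example is given. In contrast, an affine operator that is strongly pseudomonotone on an open convex subset of $\mathbb R^n$ has a strongly monotone multiple on each compact convex subset.

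*MSC:* 47H05, 47J20, 65K15, 26B25

*Keywords:* Variational inequality problem; Strongly pseudomonotone operator; Monotone operator; Convexification; Generic property

## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension at least two. Given $A:H\to H$ and a nonempty closed convex set $C$, we write $\mathrm{Sol}(A,C)$ for the set of $x^*\in C$ satisfying
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{VIP}$$

Let $\mathcal S(H)$ be the class of operators that are strongly pseudomonotone and Lipschitz on $H$. Thong and Hieu [1] proved that two inertial extragradient methods with diminishing stepsizes converge strongly on this class. Their paper belongs to an extensive literature on strongly pseudomonotone problems, see [2–4], and still weaker hypotheses are being studied [5].

This theory is motivated by the remark, also made in [1], that strong pseudomonotonicity is strictly weaker than strong monotonicity. A standard witness is $x\mapsto(b-\|x\|)x$ on a ball of radius less than $b$ [2]. However,
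$$\mathrm{Sol}(gA,C)=\mathrm{Sol}(A,C)\quad\text{for every } C \text{ and every function } g>0,$$
so this witness poses the same problems as the identity operator. The first two test operators of [1] are themselves monotone. The following question therefore remains.

> *Does the class $\mathcal S(H)$ contain operators whose variational inequalities are not those of any monotone operator? If so, which ones?*

The analogous question for functions is the convexification problem of de Finetti [6] and Fenchel [7]; see also [8,9]. In its smooth nondegenerate case nothing new appears: if $f$ is $C^2$ and $\nabla f$ is strongly pseudomonotone on $\mathbb R^n$, then $e^{\lambda f}$ is convex on any given compact convex set for large $\lambda$. For operators, equivalence under positive multiples was studied by Hadjisavvas [10]. Bianchi, Hadjisavvas and Schaible [11] showed that if $T$ and $-T$ are both pseudomonotone on $\mathbb R^n$, then $T$ is a positive multiple of a monotone affine map. John [12] studied weights that make demand data monotone. We know of no earlier answer for $\mathcal S(H)$.

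We prove four results.

- An operator in $\mathcal S(H)$ has a monotone multiple if and only if it passes a test on finite cycles (Theorem 3.1). No compactness or differentiability is needed.
- The operators that fail the test are open and dense in $\mathcal S(H)$ for uniform convergence. If $\dim H\ge3$, the failure can be placed in any prescribed open set (Theorem 3.2). The perturbations used may increase the Lipschitz constant.
- An operator in $\mathcal S(H)$ with $L\le\sqrt2\,\gamma$ always passes (Theorem 3.3).
- An affine operator that is strongly pseudomonotone on an open convex subset of $\mathbb R^n$ has strongly monotone multiples on its compact convex subsets (Theorem 3.4).

Thus gradient, well-conditioned and affine examples are monotone problems up to scale, whereas a typical operator covered by [1] is not.

Section 2 introduces cycles and proves the basic estimates. Section 3 contains the theorems, and Section 4 gives two explicit examples.

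## 2. Preliminaries

**Definition 2.1.** An operator $A$ is *strongly pseudomonotone* on a convex set, with modulus $\gamma>0$, if for all $x,y$ in the set
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2 .$$
It is *monotone* if $\langle Ay-Ax,y-x\rangle\ge0$, and *strongly monotone* if $\langle Ay-Ax,y-x\rangle\ge\mu\|y-x\|^2$ for some $\mu>0$. A *multiplier* for $A$ is any function $g>0$ such that $gA$ is monotone. No regularity of $g$ is required.

**Lemma 2.1** ([3]). *If $A$ is continuous and strongly pseudomonotone on a nonempty closed convex set $C\subset H$, then $\mathrm{Sol}(A,C)$ consists of exactly one point.*

In the rest of this section $A\in\mathcal S(H)$ has modulus $\gamma$ and Lipschitz constant $L$. By Lemma 2.1 it has a unique zero $p$, and
$$\langle Ax,x-p\rangle\ge\gamma\|x-p\|^2,\qquad \gamma\|x-p\|\le\|Ax\|\le L\|x-p\|.\tag{1}$$
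Put $\kappa=L/\gamma\ge1$ and $n(x)=Ax/\|Ax\|$ for $x\ne p$. We call $A$ *normalized* if $p=0$ and $\gamma=1$. For every $\lambda>0$, the operator $x\mapsto A(p+\lambda x)/(\lambda\gamma)$ is normalized and has the same $\kappa$.

**Definition 2.2.** A step $x\to y$ is *ascending* if $\langle Ax,y-x\rangle>0$. Then also $\langle Ay,y-x\rangle>0$, and the *gain* of the step is
$$G(x\to y)=\ln\frac{\langle Ax,y-x\rangle}{\langle Ay,y-x\rangle}.$$
A *path* is a polygonal line made of finitely many ascending steps, possibly none. Its gain is the sum of the gains of its steps. A *cycle* is a closed path with at least one step.

Subdividing a step produces ascending steps with the same total gain. In particular, no ascending step meets $p$. Gains are unchanged by the normalization above.

**Lemma 2.2.** *If $gA$ is monotone on a set $U$ for some $g>0$, then every cycle with vertices in $U$ has gain at most $0$.*

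**Proof.** For an ascending step, monotonicity gives $g(y)\langle Ay,y-x\rangle\ge g(x)\langle Ax,y-x\rangle$. Hence $G(x\to y)\le\ln g(y)-\ln g(x)$. Sum over the cycle. ∎

**Lemma 2.3.** *Let $x\neq p$, $d=y-x$ and $\beta=\langle n(x),d\rangle$. Then*
$$\langle Ay-Ax,d\rangle\ge\gamma\|d\|^2-3L|\beta|\,\|d\|.$$

**Proof.** Put $d'=d-\beta n(x)$ and $y'=x+d'$. Since $\langle Ax,d'\rangle=0$,
$$\begin{aligned}\langle Ay-Ax,d\rangle&=\langle Ay',d'\rangle+\langle Ay-Ay',d'\rangle+\beta\langle Ay-Ax,n(x)\rangle\\&\ge\gamma(\|d\|^2-\beta^2)-2L|\beta|\|d\|.\end{aligned}$$
Finally, $\gamma\beta^2\le L|\beta|\|d\|$. ∎

The next lemma says that a short path which loses little gain must move a definite distance in the direction of $A$.

**Lemma 2.4.** *Let $A$ be normalized. A path from $u$ to $v$ of length $0<\ell\le\|u\|/2$ has gain at most $6\kappa\ell/\|u\|$. If its gain is at least $-\varepsilon$, where $\varepsilon\ge0$, then*
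$$\langle Au,v-u\rangle\ge\frac{\ell^2}{\varepsilon+6\kappa\ell/\|u\|}-\kappa\ell^2.$$

**Proof.** Parametrize the path by arc length and put $q(s)=\langle Ax(s),x'(s)\rangle>0$. On each step $q$ is Lipschitz, and Lemma 2.3 gives $q'\ge1-3\kappa q/\|Ax(s)\|$ almost everywhere. Since $\|Ax(s)\|\ge\|u\|/2$, the gain satisfies
$$G=-\int_0^\ell\frac{q'}q\,ds\le\frac{6\kappa\ell}{\|u\|}-\int_0^\ell\frac{ds}q.$$
This proves the first claim. The second follows from the Cauchy–Schwarz inequality $\int q\ge\ell^2/\int q^{-1}$ and from $\langle Au,v-u\rangle\ge\int q-\kappa\ell^2$. ∎

**Lemma 2.5.** *Let $0<\delta<\gamma/2$ and $0<\beta_0\le\delta/(3L)$. There is $\eta>0$ with the following property. Suppose that $w:H\to H$ is Lipschitz and that*

(i) *$\|wx\|\le\eta\|x-p\|$ for all $x$;*

(ii) *$\|wy-wx\|\le\delta\|y-x\|$ whenever $x\ne p$ and $|\langle n(x),y-x\rangle|\le\beta_0\|y-x\|$.*

*Then $A+w$ belongs to $\mathcal S(H)$ and has modulus $\gamma-2\delta$.*

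**Proof.** Take $\eta\le\min\{\delta,\gamma\beta_0\}$. Let $d=y-x$ and suppose that $\langle(A+w)x,d\rangle\ge0$. For $x=p$ the conclusion follows from (1) and (i). Otherwise $\beta=\langle n(x),d\rangle\ge-\beta_0\|d\|$.

If $\beta\le\beta_0\|d\|$, then Lemma 2.3 and (ii) give
$$\langle(A+w)y,d\rangle\ge\langle Ay-Ax,d\rangle+\langle wy-wx,d\rangle\ge(\gamma-2\delta)\|d\|^2.$$

If $\beta>\beta_0\|d\|$, then $S=\langle Ay,d\rangle$ satisfies both $S\ge\gamma\|d\|^2$ and $S\ge\beta_0\gamma\|x-p\|\|d\|-L\|d\|^2$. Therefore
$$\|y-p\|\|d\|\le cS,\qquad c=\frac{1+\kappa}{\beta_0\gamma}+\frac1\gamma.$$
Hence $\langle(A+w)y,d\rangle\ge(1-\eta c)S$, which suffices if $\eta c\le2\delta/\gamma$. ∎

## 3. Main results

First, we characterize the operators that have a multiplier. The multiplier is built from a supremum over chains, as in the constructions of Rockafellar [13] and Afriat [14]. The difficulty is that only ascending steps are allowed. A path cannot in general be closed into a cycle, so the cycle condition does not directly make the supremum finite.

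**Theorem 3.1.** *For $A\in\mathcal S(H)$ the following are equivalent.*

(i) *There is a monotone $T:H\to H$ with $\mathrm{Sol}(T,C)=\mathrm{Sol}(A,C)$ for every nonempty closed convex $C$.*

(ii) *$A$ has a multiplier on $H$.*

(iii) *Every cycle $x_0\to x_1\to\dots\to x_k=x_0$ satisfies*
$$\prod_{i=0}^{k-1}\frac{\langle Ax_i,x_{i+1}-x_i\rangle}{\langle Ax_{i+1},x_{i+1}-x_i\rangle}\le1.$$

(iv) *$A$ has a multiplier $g$ that is continuous on $H\setminus\{p\}$ and satisfies there*
$$|\ln g(x)|\le N\big(1+\big|\ln\|x-p\|\big|\big),$$
*where $N$ depends only on $\kappa$.*

**Proof.** Clearly (iv) implies (i), and (ii) implies (iii) by Lemma 2.2.

Assume (i). Taking $C=H$ shows that $p$ is the only zero of $T$. A point $x\ne p$ belongs to $\mathrm{Sol}(A,C)$ for $C=\{y:\langle Ax,y-x\rangle\ge0\}$. Hence $Tx$ is a nonnegative multiple of $Ax$, and it is nonzero. This gives (ii).

It remains to derive (iv) from (iii). After translating and dividing by $\gamma$, we may assume that $A$ is normalized. All constants in Steps 1–4 depend only on $\kappa$, unless indicated otherwise.

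*Step 1: lifting arcs to paths.* Let $\omega(\theta)$ be a unit-speed great-circle arc on the unit sphere, of length at most $\pi$. Put
$$f(\theta,\rho)=-\frac{\langle A(e^\rho\omega),\omega'\rangle}{\langle A(e^\rho\omega),\omega\rangle}.$$
The vector $e^{-\rho}A(e^\rho\omega)$ has norm at most $\kappa$, is $2\kappa$-Lipschitz in each variable, and has inner product at least $1$ with $\omega$. So $|f|\le\kappa$, and $f$ is Lipschitz with a constant depending only on $\kappa$.

For $0\le\sigma\le1$, call $x(\theta)=e^{\rho(\theta)}\omega(\theta)$ a *$\sigma$-lift* if $\rho'=f(\theta,\rho)+\sigma$. Along it,
$$\langle Ax,x'\rangle=\sigma\langle Ax,x\rangle,\qquad|\rho(\theta)-\rho(0)|\le K:=\pi(\kappa+1).$$
A $0$-lift traversed backwards is a $0$-lift of the reversed arc.

Let $\sigma>0$ and rescale so that $\|x(0)\|=1$. Then $x'$ is bounded and Lipschitz, uniformly in the arc, and $\langle Ax,x'\rangle\ge\sigma e^{-2K}$. Inscribe a polygon with $k$ equal parameter steps $h$. Both $\langle Ax_i,x_{i+1}-x_i\rangle$ and $\langle Ax_{i+1},x_{i+1}-x_i\rangle$ equal $h\langle Ax_i,x_i'\rangle+O(h^2)$. For a suitable $k=k(\kappa,\sigma)$, each step is therefore ascending with gain at least $-\ln2$.

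Consequently, *there is a path from the initial point of a $\sigma$-lift to its endpoint with gain at least $-M_\sigma$*, where $M_\sigma=k\ln2$.

*Step 2: paths that end much closer to the origin.* We claim that a path $P$ from $u$ to $v$ with $\|u\|\ge e^{K+1}\|v\|$ satisfies
$$G(P)\le C_1+\ln(\|u\|/\|v\|).\tag{2}$$
Follow a $1$-lift from $v$ to a point $x$ on the ray through $u$. Then $e^{-K}\|v\|\le\|x\|<\|u\|$. By (1), the step $x\to u$ is ascending, with gain at least $\ln(\|x\|/(\kappa\|u\|))$. We have closed $P$ into a cycle, so (iii) gives (2) with $C_1=M_1+K+\ln\kappa$.

*Step 3: a closing argument.* Fix a unit vector $e_0$, and choose for each unit vector an arc from it to $e_0$. For $x\ne0$, follow the $0$-lift starting at $x$ along the arc chosen for $x/\|x\|$, and write its endpoint as $e^{F(x)}e_0$. Then
$$\big|F(x)-\ln\|x\|\big|\le K.$$

We claim that there are constants $\sigma>0$ and $\Theta>1$ with the following property:

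(∗) Suppose that a path $P$ from $u$ to $v$ has an initial part of length $\|u\|/(12\kappa^2)$ with nonnegative gain, and that $|F(u)-F(v)|\le\sigma$. Then $G(P)<\Theta$.

Let $u^+$ be the end of the initial part. By Lemma 2.4, this part has gain at most $1$, and
$$\langle Au,u^+-u\rangle\ge\frac{\|u\|^2}{144\kappa^3}.$$
From $v$, follow the $\sigma$-lift of the arc chosen for $v/\|v\|$. Continue with the $\sigma$-lift of the reversed arc chosen for $u/\|u\|$. Compare these curves with the corresponding $0$-lifts. Gronwall's inequality shows that we arrive at $u'=e^tu$ with $|t|\le C_2\sigma$.

Fix $\sigma$ so small that this forces $\|u'-u\|\le\|u\|/(864\kappa^4)$. Then
$$\langle Au',u^+-u'\rangle\ge\langle Au,u^+-u\rangle-3\kappa\|u\|\|u'-u\|\ge\frac{\|u\|^2}{288\kappa^3},$$
while $\langle Au^+,u^+-u'\rangle\le2\kappa\|u\|^2$. So $u'\to u^+$ is ascending, with gain at least $-\ln(576\kappa^4)$. Applying (iii) to the cycle through $u^+,v,u',u^+$ gives
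$$G(P)\le1+2M_\sigma+\ln(576\kappa^4).$$
This proves (∗).

*Step 4: a bound for all paths.* First let $P$ lie in an annulus $r\le\|x\|\le R$ and have positive gain. Put $m=\lfloor G(P)/\Theta\rfloor$. The accumulated gain is a continuous function of arc length. For $j=0,\dots,m$, let $u_j$ be the last point of $P$ at which it equals $j\Theta$. After $u_j$ it remains at least $j\Theta$.

For $i<j$, the part of $P$ from $u_i$ to $u_j$ has gain at least $\Theta>1$. By Lemma 2.4 it is longer than $\|u_i\|/(12\kappa^2)$, and all its initial parts have nonnegative gain. So (∗) gives $|F(u_i)-F(u_j)|>\sigma$. All the values $F(u_j)$ lie in an interval of length $\ln(R/r)+2K$. Hence
$$G(P)\le\Theta\Big(1+\frac{\ln(R/r)+2K}{\sigma}\Big).\tag{3}$$

Now let $P$ be any path from $u\ne0$ to $v$. Put
$$R=e^{K+1}\max\{\|u\|,\|v\|\},\qquad r=e^{-K-1}\min\{\|u\|,\|v\|\}.$$
Let $w_2$ be the first point of $P$ of norm $R$, or $v$ if there is none. Let $w_1$ be the last point before $w_2$ of norm $r$, or $u$ if there is none. Estimate (3) applies between $w_1$ and $w_2$. Estimate (2) applies to each of the two other parts, unless that part is trivial. We obtain a constant $N$ with
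$$G(P)\le N\big(1+\big|\ln(\|v\|/\|u\|)\big|\big).\tag{4}$$

*Step 5: the multiplier.* Define the *value* of a path $P$ starting at $x\ne0$ as $G(P)-N\big|\ln\|x\|\big|$. For $y\neq0$, let $\varphi(y)$ be the supremum of the values of all paths ending at $y$. The trivial path and (4) give
$$-N\big|\ln\|y\|\big|\le\varphi(y)\le N\big(1+\big|\ln\|y\|\big|\big).$$
Put $g=e^\varphi$ and $g(0)=1$. Monotonicity of $gA$ means that
$$g(x)\langle Ax,y-x\rangle+g(y)\langle Ay,x-y\rangle\le0\quad\forall x,y.$$
This is clear if neither $x\to y$ nor $y\to x$ is ascending. If $x\to y$ is ascending, it is the inequality $\varphi(y)\ge\varphi(x)+G(x\to y)$, which holds by construction.

*Step 6: continuity.* A small displacement of the last vertex of a path keeps it a path and changes its value continuously. So $\varphi$ is lower semicontinuous.

Fix $y\ne0$, put $\varphi^*=\limsup_{z\to y}\varphi(z)$, and let $0<\varepsilon\le1/(24\kappa)$. Choose $\ell>0$ so small that $12\kappa\ell\le\varepsilon\|y\|$ and that, on the closed ball of radius $2\ell$ about $y$, we have $\varphi\le\varphi^*+\varepsilon$ and the function $N\big|\ln\|\cdot\|\big|$ varies by at most $\varepsilon$. Take a path of value at least $\varphi^*-\varepsilon$ ending at a point $z$ with $\|z-y\|\le\ell$. The point $z$ can be taken as close to $y$ as we wish.

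If the path has length at most $\ell$, its gain is at most $\varepsilon$ by Lemma 2.4. Hence $\varphi(y)\ge-N\big|\ln\|y\|\big|\ge\varphi^*-3\varepsilon$.

Otherwise let $u$ be the point at arc length $\ell$ before $z$. The part after $u$ has gain at most $\varepsilon$, so $\varphi(u)\ge\varphi^*-2\varepsilon$. That part also has gain at least $-2\varepsilon$, because $\varphi(u)\le\varphi^*+\varepsilon$. Lemma 2.4 gives
$$\langle Au,z-u\rangle\ge\frac{\ell^2}{3\varepsilon}-\kappa\ell^2\ge\frac{7\ell^2}{24\varepsilon}.$$
For $z$ close enough to $y$, we get $\langle Au,y-u\rangle\ge\ell^2/(4\varepsilon)$. Since $\langle Ay-Au,y-u\rangle\le4\kappa\ell^2$, the step $u\to y$ has gain at least $-16\kappa\varepsilon$. Thus $\varphi(y)\ge\varphi^*-(2+16\kappa)\varepsilon$.

Letting $\varepsilon\to0$ proves upper semicontinuity. ∎

**Corollary 3.1.** *If $A=\nabla f\in\mathcal S(H)$, then $A$ has a multiplier as in Theorem 3.1(iv).*

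**Proof.** The function $f$ increases strictly along ascending steps, so there are no cycles. ∎

Second, we show that the criterion typically fails. For an open set $U$, let $\mathcal N(U)$ be the set of $A\in\mathcal S(H)$ having a cycle of positive gain with vertices in $U$. By Lemma 2.2, such an operator has no multiplier on $U$.

**Theorem 3.2.** *Let $\dim H\ge3$ and let $U$ be nonempty and open, or let $\dim H=2$ and $U=H$.*

(i) *$\mathcal N(U)$ is open in $\mathcal S(H)$ for the topology of pointwise convergence.*

(ii) *If $A\in\mathcal S(H)$ has modulus $\gamma$ and $0<\varepsilon<\gamma$, there is $\tilde A\in\mathcal N(U)$ with modulus $\gamma-\varepsilon$ such that $\tilde A=A$ outside $U$ and $\sup_H\|\tilde Ax-Ax\|\le\varepsilon$.*

**Proof.** Membership in $\mathcal N(U)$ is witnessed by strict inequalities involving finitely many values of $A$. This proves (i). For (ii), put $\delta=\varepsilon/4$. We make two perturbations.

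*Step 1: creating a cycle.* For an oriented two-dimensional subspace $E$, let $J$ be the rotation by a right angle on $E$, extended by zero on $E^\perp$. Let $\omega(\theta)$, $0\le\theta\le2\pi$, run through the unit circle of $E$, with $\omega'=J\omega$.

If $\dim H=2$, take $E=H$ and $x_*=p$. Let $x(\theta)=p+e^{\rho(\theta)}\omega(\theta)$ be a $0$-lift of the full circle, defined as in the previous proof, and put $\nu=\omega(0)$.

If $\dim H\ge3$, take $x_*\in U\setminus\{p\}$, $\nu=n(x_*)$ and $E\perp\nu$. For small $s>0$, put
$$x(\theta)=x_*+s\omega(\theta)+t(\theta)\nu,\qquad t'=-s\frac{\langle Ax,\omega'\rangle}{\langle Ax,\nu\rangle},\qquad t(0)=0.$$
This curve stays in a small ball about $x_*$ that lies in $U$ and on which $\langle A\,\cdot\,,\nu\rangle>0$.

In both cases $\langle Ax,x'\rangle=0$ and $\langle J(x-x_*),x'\rangle>0$. The endpoints differ by a multiple of $\nu$, and at both of them $\langle Ax,\nu\rangle>0$ and $\langle J(x-x_*),\nu\rangle=0$. Reversing the curve and the sign of $J$ if necessary, we may assume that $x(0)-x(2\pi)$ is a nonnegative multiple of $\nu$.

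Let $\chi_1$ be a Lipschitz function with bounded support in $U$ that equals $1$ near the curve. When $\dim H\ge3$, choose it with $\chi_1(p)=0$. For small $a>0$, the operator
$$A_1x=Ax+a\chi_1(x)J(x-x_*)$$
is within $\varepsilon/2$ of $A$ and, by Lemma 2.5, has modulus $\gamma-2\delta$. Along the curve $\langle A_1x,x'\rangle>0$, so a fine inscribed polygon is a path for $A_1$. Adding the step $x(2\pi)\to x(0)$, if these points differ, gives a cycle $\Gamma$ in $U$.

*Step 2: inserting a large gain.* Let $L\ge\gamma$ now denote a Lipschitz constant of $A_1$, and let $n(\cdot)$ refer to $A_1$. Take a step $x_0\to x_1$ of $\Gamma$. Put $m=\|A_1x_0\|$ and $n_0=n(x_0)$, and choose a unit vector $e\perp n_0$. For small $r>0$, set
$$c=\frac{\delta m}{10\pi L},\qquad b=\frac cr,\qquad\lambda=\frac b{2L},\qquad\beta_0=\frac{Lr}m.$$
We require that $\lambda\ge1$, that $\beta_0\le\delta/(3L)$, and that the closed ball of radius $2r$ about $x_0$ lies in $U\setminus\{p\}$.

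Let $\chi:H\to[0,1]$ be $(2/r)$-Lipschitz, equal to $1$ for $\|x-x_0\|\le r/2$ and to $0$ for $\|x-x_0\|\ge r$. For $h>0$, sufficiently small depending on $r$, define
$$wx=bh\,\chi(x)\cos\Big(\frac{\pi\langle n_0,x-x_0\rangle}h\Big)e,\qquad\tilde A=A_1+w.$$

We check the hypotheses of Lemma 2.5 for $A_1$. Hypothesis (i) holds for small $h$, since $\|wx\|\le bh$ and $w$ vanishes near $p$. For (ii), let $d=y-x$ satisfy $|\langle n(x),d\rangle|\le\beta_0\|d\|$. If $\|d\|\ge r$, then $\|wy-wx\|\le2bh\le\delta\|d\|$. If $\|d\|<r$ and $wy\ne wx$, then $\|x-x_0\|\le2r$, so $\|n(x)-n_0\|\le4Lr/m$. Hence $|\langle n_0,d\rangle|\le5Lr\|d\|/m$, and
$$\|wy-wx\|\le\Big(\frac{2bh}r+\frac{5\pi bLr}m\Big)\|d\|=\Big(\frac{2bh}r+\frac\delta2\Big)\|d\|\le\delta\|d\|.$$
So $\tilde A\in\mathcal S(H)$ has modulus $\gamma-4\delta=\gamma-\varepsilon$. We also take $h$ so small that $bh\le\min\{\varepsilon/2,Lr/2\}$, $\lambda h\le r/4$ and $h\le r/20$.

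Consider the zigzag
$$z_0=x_0,\qquad z_{j+1}=z_j+d_j,\qquad d_j=h\big(n_0+(-1)^j\lambda e\big),\qquad0\le j<k=\lfloor r/(4h)\rfloor.$$
It stays within $r/2$ of $x_0$, and $wz_j=(-1)^jbh\,e$. Put $P_j=\langle\tilde Az_j,d_j\rangle$ and $Q_j=\langle\tilde Az_{j+1}-\tilde Az_j,d_j\rangle$. Since $\|\tilde Az_j-A_1x_0\|\le Lr$ and $\|d_j\|\le2\lambda h$,
$$|P_j-mh|\le2\lambda Lrh=ch\le mh/2.$$
Moreover,
$$Q_j\le L(1+\lambda^2)h^2-2b\lambda h^2\le-b\lambda h^2.$$
Each step is therefore ascending, with gain
$$-\ln(1+Q_j/P_j)\ge-Q_j/P_j\ge\frac{b\lambda h}{2m}.$$
As $kh\ge r/5$, the zigzag has gain at least $c^2/(20Lmr)$, which tends to infinity as $r\to0$.

Replace the step $x_0\to x_1$ of $\Gamma$ by the zigzag followed by $z_k\to x_1$. For small $r$, the steps outside the zigzag are ascending for $\tilde A$. As $r\to0$, their total gain tends to the gain of $\Gamma$ for $A_1$. So the new cycle has positive gain when $r$ is small. ∎

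Combining Theorems 3.1 and 3.2, we obtain the answer to the question in the introduction.

**Corollary 3.2.** *The operators in $\mathcal S(H)$ whose solution map $C\mapsto\mathrm{Sol}(A,C)$ is not that of any monotone operator $T:H\to H$ form an open and dense subset of $\mathcal S(H)$ for uniform convergence.*

Third, we show that a counterexample cannot be too well conditioned. In particular, the increase of the Lipschitz constant in Theorem 3.2 cannot always be avoided.

**Theorem 3.3.** *Let $A\in\mathcal S(H)$ with $L\le\sqrt2\,\gamma$. Then the operator*
$$Tx=\|x-p\|\frac{Ax}{\|Ax\|}\quad(x\ne p),\qquad Tp=0,$$
*is monotone and Lipschitz. If $L<\sqrt2\,\gamma$, it is strongly monotone.*

**Proof.** Let $A$ be normalized and put $b=\sqrt{\kappa^2-1}\le1$. Given $x,y$, let $V$ be the span of $x,y,Ax,Ay$. Replacing $A$ by $P_VA|_V$ preserves the constants and the values $Tx,Ty$. So we may assume that $H$ is finite-dimensional.

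By (1), $T$ is $(1+\kappa)$-Lipschitz. By Rademacher's theorem, it suffices to bound $\langle DT(x)v,v\rangle$ from below at points $x\ne0$ where $A$ has a derivative $D$.

Write $n=n(x)$ and $v=\xi+\beta n$ with $\xi\perp n$. Put $\mu=\|Ax\|/\|x\|\le\kappa$ and $z=\mu x/\|x\|$. Differentiation gives
$$\mu\langle DT(x)v,v\rangle=\langle Dv,\xi\rangle+\beta\langle z,v\rangle.$$
Strong pseudomonotonicity gives $\langle D\xi,\xi\rangle\ge\|\xi\|^2$. Since $\|D^*\xi\|\le\kappa\|\xi\|$, it follows that $|\langle Dn,\xi\rangle|\le b\|\xi\|$. Likewise, $\langle z,n\rangle\ge1$ and $\|z\|\le\kappa$ give $|\langle z,\xi\rangle|\le b\|\xi\|$. Hence
$$\mu\langle DT(x)v,v\rangle\ge\|\xi\|^2+\beta^2-2b|\beta|\|\xi\|\ge(1-b)\|v\|^2.$$
Thus $\langle Ty-Tx,y-x\rangle\ge\frac{1-b}\kappa\|y-x\|^2$. ∎

Finally, we turn to affine operators. These are of interest only on proper subsets, since an affine member of $\mathcal S(H)$ is strongly monotone by (1). It is known that the symmetric part of a pseudomonotone affine map on an open convex set has at most one negative eigenvalue [15]. We regard that part as a Lorentzian metric. The time function used below is modelled on the splitting of conformally stationary spacetimes; see [16].

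**Theorem 3.4.** *Let $Ax=Mx+q$ be strongly pseudomonotone on an open convex set $U\subset\mathbb R^n$. For every compact convex $C\subset U$, there is a smooth function $g>0$ near $C$ such that $gA$ is strongly monotone on $C$.*

**Proof.** Put $B=(M+M^T)/2$ and $[u,v]=\langle Bu,v\rangle$. For $x\in U$, Definition 2.1 gives
$$[v,v]\ge\gamma\|v\|^2\quad\text{whenever }\langle Ax,v\rangle=0.\tag{5}$$
By compactness, it suffices to find $g=e^\varphi$ such that
$$[v,v]+\langle Ax,v\rangle\langle\nabla\varphi(x),v\rangle>0\quad\forall x\in C,\ v\ne0.\tag{6}$$
If $B$ is positive definite, take $\varphi=0$. Otherwise (5) shows that $A$ has no zero in $U$, and that $B$ has exactly one nonpositive eigenvalue $-\mu$, counted with multiplicity. Let $e$ be a corresponding unit eigenvector.

Suppose that $\mu=0$. By (5), $\langle Ax,e\rangle$ never vanishes on $U$, and we may take it to be positive. Let $\varphi=\varepsilon\langle e,\cdot\rangle$. For $v=v'+\lambda e$ with $v'\perp e$, the left side of (6) is
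$$[v',v']+\varepsilon\lambda\langle Ax,v'\rangle+\varepsilon\lambda^2\langle Ax,e\rangle.$$
For small $\varepsilon>0$, this form is positive definite for all $x\in C$.

Suppose that $\mu>0$, and put $X(x)=B^{-1}Ax$. Then $\langle Ax,v\rangle=[X(x),v]$. By (5), the form $[\cdot,\cdot]$ is positive definite on the $B$-orthogonal complement of $X(x)$. Since the form is indefinite, $[X(x),X(x)]<0$ on $U$.

Let $\Phi_t$ be the flow of the affine field $X$ on $\mathbb R^n$, and put $W=B^{-1}M$. From $BW+W^TB=2B$ we get
$$[e^{tW}v,e^{tW}v]=e^{2t}[v,v].$$
Also $X(\Phi_tx)=e^{tW}X(x)$ and $[v,v]\ge-\mu\langle e,v\rangle^2$. It follows that
$$\mu\langle e,X(\Phi_tx)\rangle^2\ge e^{2t}\,\big|[X(x),X(x)]\big|>0\quad\forall x\in U,\ t\in\mathbb R.$$
After a choice of the sign of $e$, the function $t\mapsto\langle e,\Phi_tx\rangle$ therefore has positive derivative and tends to $+\infty$, for every $x\in U$.

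Fix $c>\max_C\langle e,\cdot\rangle$ and define $\tau(x)$ by $\langle e,\Phi_{\tau(x)}x\rangle=c$. By the implicit function theorem $\tau$ is smooth near $C$, and $\langle\nabla\tau,X\rangle=-1$. If $v'\ne0$ and $\langle\nabla\tau(x),v'\rangle=0$, then $e^{\tau(x)W}v'\perp e$, and hence $[v',v']>0$.

Take $\varphi=2\tau$ and write $v=v'+\lambda X$ with $\langle\nabla\tau,v'\rangle=0$. The left side of (6) equals
$$[v,v]-2\lambda[X,v]=[v',v']-\lambda^2[X,X],$$
which is positive for $v\ne0$. ∎

## 4. Illustrations

This section gives one operator on each side of the dividing line.

**Example 1** (no monotone multiple). Identify $\mathbb R^2$ with $\mathbb C$. Put $A0=0$ and
$$Az=(1+i\tau(z))z,\qquad\tau(z)=1+\tfrac1{20}\sin\big(160(\ln|z|+\arg z)\big).$$
Since $|\nabla\tau|\le8\sqrt2/|z|$, the operator is Lipschitz with $L=13$.

We show that it is strongly pseudomonotone with $\gamma=1/3$. Along a line with unit direction $e$, the number $d=\langle iz,e\rangle$ is constant, and $\xi=\langle z,e\rangle+d$ is an arc-length parameter. We have
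$$q(\xi):=\langle Az,e\rangle=\xi+(\tau-1)d,\qquad|q(\xi)-\xi|\le|d|/20.$$
The case $d=0$ is immediate, so let $d\neq0$. The derivative of $\ln|z|+\arg z$ along the line is $\xi/|z|^2$. For $|\xi|\le|d|/10$ we have $|z|^2\ge1.81d^2$, and so $q'\ge1-0.8/1.81>1/2$.

Suppose that $q(\xi_0)\ge0$ and $\xi_1>\xi_0$. Then $\xi_0\ge-|d|/20$. If $\xi_1\le|d|/10$, we get $q(\xi_1)\ge(\xi_1-\xi_0)/2$. Otherwise $q(\xi_1)\ge\xi_1-|d|/20\ge(\xi_1-\xi_0)/3$. This proves the claim.

Now consider the closed curve
$$z(t)=\exp\Big(it+\frac{1-i}{80}\sin160t\Big),\qquad0\le t\le2\pi.$$
Along it, $\ln|z|+\arg z=t$. With $s=\sin160t$ and $c=\cos160t$, we find
$$\langle Az,z'\rangle=|z|^2\Big(1+\frac{s(1-2c)}{20}\Big),\qquad\langle(Az)',z'\rangle=|z|^2(1+4c-8c^2).$$
The first bracket lies between $0.85$ and $1.15$. So fine inscribed polygons are cycles, and their gains tend to
$$-\int_0^{2\pi}\frac{1+4c-8c^2}{1+s(1-2c)/20}\,dt.$$
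The numerator is at most $3/2$ and has mean $-3$. Hence the integrand has mean at most $-4.5/1.15+1.5/0.85<-2$, and the limiting gain exceeds $4\pi$.

By Lemma 2.2, no positive multiple of $A$ is monotone. Since $A\in\mathcal S(\mathbb R^2)$, it is a test problem for the methods of [1] that cannot be rescaled to a monotone one.

**Example 2** (a nonmonotone affine operator with a strongly monotone multiple). Let
$$Ax=(x_1-x_2,\ x_1+x_2,\ -x_3),\qquad C=\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ 2\le x_3\le3\}.$$
This operator is neither monotone nor a gradient. Put $[v,v]=v_1^2+v_2^2-v_3^2$ and $h(x)=-[x,x]$, which is positive on $C$. The vector $v'=v+\langle Ax,v\rangle x/h$ is orthogonal to $Ax$, and
$$h^2\langle D(A/h)(x)v,v\rangle=h\,[v',v']+\langle Ax,v\rangle^2.$$
On $C$, orthogonality to $Ax$ implies $v_3'^2\le(v_1'^2+v_2'^2)/2$. The right side is therefore positive for $v\ne0$, and $A/h$ is strongly monotone on $C$.

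## 5. Conclusions

For strongly pseudomonotone Lipschitz operators on a Hilbert space, a finite cycle of positive gain is the only obstruction to a monotone rescaling. In dimension at least two, this obstruction occurs on an open and dense set of operators, although it is absent for gradients and when $L/\gamma\le\sqrt2$. Affine operators in $\mathbb R^n$ can be rescaled as well, on compact convex subsets of an open convex set where they are strongly pseudomonotone.

We have not determined the exact value of $L/\gamma$ at which counterexamples first appear. Theorem 3.3 and Example 1 place it between $\sqrt2$ and $39$.
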